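# A One-Step Analysis of the Sample Complexity of Opponent Shaping

Claude

*Autonomous unpublished manuscript*

## Abstract

Opponent shaping methods steer the learning of other agents. Fung et al. (2024) gave a sample complexity bound for one such method, R-FOS, which runs $R_{\text{MAX}}$ on a grid over a continuous meta-game. Their proof combines the PAC theorem for $R_{\text{MAX}}$, a discretisation theorem and a simulation lemma. We prove their bound, for both types of meta-state, without any of these results. We track how far the agent overestimates its own return, beyond a fixed allowance. On every step that stores no sample, this excess is at most $\gamma$ times its expected next value. Summing this inequality gives the theorem. The only outside result needed is Ville's inequality for supermartingales. The proof has explicit constants and covers the dependent samples that discretisation creates.

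## 1 Introduction

An agent in a general-sum game can profit from influencing how its co-players learn. Model-Free Opponent Shaping (M-FOS) [8] treats this as a *meta-game*, in which an action is a policy for the underlying game and a transition includes the co-players' updates. The meta-game is a Markov decision process (MDP) with continuous actions, and possibly continuous states.

Fung et al. [4] introduced R-FOS, which learns the meta-game by running $R_{\text{MAX}}$ [1] on a grid of width $\lambda$. Suppose the grid has $N$ state cells and $J$ action cells. Their main theorem says that, with high probability, R-FOS is within $\varepsilon$ plus a discretisation error of optimal on all but

$$\tilde O\!\left(\frac{N^2J}{\varepsilon^3(1-\gamma)^6}\right)$$

timesteps. Their argument passes through three auxiliary MDPs, and most of the work lies in two imported theorems [2, 13].

In this work, we argue directly in the original meta-game. We make three contributions:

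1. We give a short, self-contained proof of the two final theorems of [4], with the same order of visit threshold $m$ and the same sample complexity (Theorems 4.7 and 4.8).
2. We analyse samples drawn from the continuous meta-game itself. The sequence of visited cells need not be Markov, so the tabular theorem invoked in [4] does not directly apply to these samples.
3. We obtain the explicit count $8mNJ/(\varepsilon(1-\gamma)^2)$ and an explicit discretisation constant. The tabular $R_{\text{MAX}}$ bound is a special case (Theorem 4.6).

## 2 Related Work

**Analysis of $R_{\text{MAX}}$:** The standard discounted analysis is due to Kakade [7] and Strehl, Li and Littman [13]. It compares the true MDP with a known-state MDP and its empirical version. It then truncates the horizon, bounds the probability of escaping the known set, and counts escapes over blocks of time. Other algorithms achieve better rates [14, 18], but our subject is the guarantee for R-FOS.

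**Continuous and Aggregated States:** Chow and Tsitsiklis [2] bound the effect of discretising a known model. Pazis and Parr [9] analyse a different exploration algorithm directly in a continuous MDP through its Bellman error, and we adopt that viewpoint. Starre et al. [12] point out that aggregation makes samples dependent, and they use martingales to extend the analysis of $R_{\text{MAX}}$. Step 2 uses their idea, together with the union bound over a cube that underlies the inequality of Weissman et al. [16].

**Summing Value Gaps:** Turning a Bellman error into a value error is classical [17]. Closest to Steps 3 and 4 are two papers. He, Zhou and Gu [5] sum a one-step recursion for the gap between an optimistic value and the algorithm's own value, and obtain a regret bound. Zhang, Zhou and Ji [18] obtain a sample complexity bound by clipping Bellman errors and unrolling them over a truncated horizon. Clipping also appears in [11], and the sum of losses above a tolerance is studied in [10].

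Our simplification is to clip the *value gap itself*, at the fixed point of its recursion. This removes the additive error from the recursion, which can then be summed over all time without unrolling.

## 3 Background

### 3.1 Markov Decision Process

Let $M=\langle\hat S,\hat A,T,R,\gamma\rangle$ be an MDP with $0\le\gamma<1$, and put $H=1/(1-\gamma)$, so that $1+\gamma H=H$. At time $t=0,1,\dots$ the agent plays $a_t$ in state $s_t$. It receives $r_t\in[0,1]$ with conditional mean $R(s_t,a_t)$ and moves to $s_{t+1}\sim T(\cdot\mid s_t,a_t)$.

We write $V^\pi_M$ for the expected discounted return of a policy, and $V_M^*$ for the supremum over all policies. The history up to and including $a_t$ is $\mathcal F_t$, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. For measurable $v:\hat S\to[0,H]$, define

$$Bv(s,a)=R(s,a)+\gamma\int v(s')\,T(ds'\mid s,a)\ \in[0,H].$$

As in the PAC theorem on which [4] rests, a run is one continuing trajectory. Appendix B.1 shows that the proof also allows episodes.

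### 3.2 Model-Free Opponent Shaping

The inner game has $n$ players, a finite state set $S$ and a finite action set $A$. Put $D=|S||A|$. Inner returns are normalised to $[0,1]$, and inner policies are given by Q-tables. A meta-action is the shaper's next table, so $\hat A=[0,1]^D$. There are two choices of meta-state.

- **Case I:** the tables of all players, so $\hat S=[0,1]^{nD}$.
- **Case II:** the players' past trajectories, of combined length $h$. Here $\hat S$ is finite, with $|\hat S|=D^{nh}$ as in [4].

### 3.3 The R-FOS Algorithm

Partition $\hat S$ into $N$ cells and $\hat A$ into $J$ cells, and fix a representative action in each action cell. A *box* is the product of a state cell and an action cell. The algorithm keeps one number $Q(z)$ for each box $z$. We view $Q$ as a function on $\hat S\times\hat A$ and write $V(s)=\max_aQ(s,a)$.

A box is *known* once it holds $m$ samples. For a known box, define

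$$\hat Bv(z)=\frac1m\sum_{t\text{ stored in }z}\big(r_t+\gamma v(s_{t+1})\big).$$

> **Algorithm 1 (R-FOS).** Inputs: $m$ and $\varepsilon_1$. Initially $Q\equiv H$. For $t=0,1,\dots$:
>
> 1. Play a representative $a_t$ that maximises $Q(s_t,\cdot)$, breaking ties by a fixed rule.
> 2. If the box containing $(s_t,a_t)$ is unknown, store $r_t$ and the cell of $s_{t+1}$ in it.
> 3. If that box has just become known, run $k=\lceil H\ln(H/\varepsilon_1)\rceil$ sweeps of $Q(z)\leftarrow\hat BV(z)$ over the known boxes.

The pseudocode of [4] initialises $Q$ to zero. Its definitions and its theorem use the optimistic value $H$ of $R_{\text{MAX}}$, and we follow those.

Let $Q_t$ and $V_t$ be the values in use at time $t$. They lie in $[0,H]$, and $Q_t=H$ on unknown boxes. From value iteration we need only that

$$|Q_t(z)-\hat BV_t(z)|\le\frac{\varepsilon}{8H}\qquad\text{for every known box }z. \tag{1}$$

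This holds for both usual implementations (Appendix A.1):

- for synchronous sweeps restarted from $Q\equiv H$, take $\varepsilon_1=\varepsilon/8$;
- for in-place sweeps continued from the current table, as printed in [4], take $\varepsilon_1=(1-\gamma)\varepsilon/8$.

In both cases $1/\varepsilon_1=O(1/\varepsilon)$ for given $\gamma$. The choice has no effect on $m$ or on the sample complexity. Appendix B.3 shows that the second implementation needs a dependence on $\gamma$ even in finite MDPs.

The algorithm's policy at time $t$, written $\mathcal A_t$, has two readings. It may be the continuation of the learning algorithm, as in [13], or the stationary policy that is greedy for $Q_t$. We cover both. Under either reading, $W_t=V_M^{\mathcal A_t}(s_t)$ is $\mathcal F_t$-measurable, lies in $[0,H]$, and satisfies

$$W_t=R(s_t,a_t)+\gamma\,\mathbb E_tW_{t+1}\qquad\text{whenever }(s_t,a_t)\text{ is in a known box}. \tag{2}$$

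For the first reading this is the tower property. For the second it holds because such a step leaves the table unchanged.

### 3.4 A Concentration Inequality

We use one standard inequality of Freedman type [3]. Its short proof is in Appendix A.1.

**Lemma 3.1.** *Let $X_t\in[0,1]$ be $\mathcal F_{t+1}$-measurable and put $p_t=\mathbb E_tX_t$. Fix $c\in[-1,1]$ and $\ell>0$. With probability at least $1-e^{-\ell}$,*

$$c\sum_{t<j}(X_t-p_t)\le c^2\sum_{t<j}p_t+\ell\qquad\text{for all }j.$$

## 4 Sample Complexity Analysis of R-FOS

The analysis has four steps. Appendix A contains the complete proofs in the same order.

1. We bound how much $Bv$ varies within a box.
2. We show that $Q_t$ nearly satisfies the Bellman equation of $M$ on known boxes.
3. We derive a one-step inequality for the agent's overestimate of its return.
4. We sum this inequality over time.

### 4.1 Assumptions

**Assumption 4.1.** Meta-rewards lie in $[0,1]$.

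**Assumption 4.2.** $R$ is $\mathcal L_R$-Lipschitz in $(s,a)$ for the norm $\|\cdot\|_\infty$.

**Assumption 4.3.** Transitions have densities $T(s'\mid s,a)$ with respect to a measure $\mu$ of unit mass. For each $s'$, the density is $\mathcal L_T$-Lipschitz in $(s,a)$ for $\|\cdot\|_\infty$.

These assumptions are taken from [4], and we need none of the other regularity conditions there. In Case I, $\mu$ is Lebesgue measure on the unit cube. In Case II, [4] does not name a measure, and we use the uniform distribution. A normalisation of this kind is implicit in the passage from pointwise to $L^1$ bounds in [4], and it is necessary (Appendix B.2). For any other finite measure, replace $\mathcal L_T$ by $\mu(\hat S)\mathcal L_T$.

### 4.2 Step 1: Discretising the Meta-MDP

Take any measurable cells of $\|\cdot\|_\infty$-diameter at most $\lambda$ whose numbers obey the grid bounds of [4]:

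$$J\le\Big(\tfrac{2\sqrt D}{\lambda}+1\Big)^{D},\qquad N\le\Big(\tfrac{2\sqrt{nD}}{\lambda}+1\Big)^{nD}\ \text{(Case I)},\qquad N=D^{nh}\ \text{(Case II)}. \tag{3}$$

For example, cut each continuous coordinate into $\lceil1/\lambda\rceil$ equal intervals. In Case II the state cells are single states.

Within a box, rewards differ by at most $\mathcal L_R\lambda$ and densities by at most $\mathcal L_T\lambda$. Put $\omega=(\mathcal L_R+\gamma H\mathcal L_T)\lambda$. Integrating against $\mu$ shows that, for every measurable $v:\hat S\to[0,H]$,

$$|Bv(s,a)-Bv(\tilde s,\tilde a)|\le\omega\qquad\text{whenever }(s,a)\text{ and }(\tilde s,\tilde a)\text{ share a box}. \tag{4}$$

This is our only use of the Lipschitz assumptions.

### 4.3 Step 2: The Bellman Error on Known Boxes

Fix $0<\varepsilon<H$ and $0<\delta<1$. Choose $\varepsilon_1$ as in Section 3.3, and set

$$\ell=\ln\frac{2^{N+2}NJ}{\delta},\qquad \theta=\frac{\varepsilon}{16H^2},\qquad m=\Big\lceil\frac{\ell}{\theta^2}\Big\rceil,\qquad \eta=\omega+\frac{\varepsilon}{4H}. \tag{5}$$

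Although $V_t$ depends on the data, it always lies in the cube $[0,H]^N$. Both $B$ and $\hat B$ are affine, so it suffices to compare them at the vertices of this cube.

**Lemma 4.4.** *With probability at least $1-\delta/2$, for every $t$ and every $(s,a)$ in a box known at time $t$,*

$$|Q_t(s,a)-BV_t(s,a)|\le\eta. \tag{6}$$

### 4.4 Step 3: The One-Step Inequality

An error of $\eta$ per step accounts for an overestimate of $H\eta$. We measure only the excess over this allowance:

$$g_t=\frac1H\max\big\{V_t(s_t)-W_t-H\eta,\ 0\big\}\ \in[0,1].$$

Let $u_t=1$ if step $t$ stores a sample, and $u_t=0$ otherwise.

**Lemma 4.5.** *Almost surely on the event of Lemma 4.4, for every $t$,*

$$V_M^*(s_t)-W_t\le2H\eta+Hg_t, \tag{7}$$

$$g_t\le\gamma\,\mathbb E_tg_{t+1}+u_t. \tag{8}$$

### 4.5 Step 4: Summing over Time

At most $mNJ$ samples are ever stored. Summing (8) therefore bounds $\sum_tg_t$ by a constant times $HmNJ$, and (7) converts this into a count of bad steps.

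**Theorem 4.6.** *Let $M$ be any MDP with rewards in $[0,1]$, with a partition that satisfies (4) for some $\omega\ge0$. Run Algorithm 1 on $M$ with the inputs of Section 4.3. With probability at least $1-\delta$,*

$$V_M^*(s_t)-V_M^{\mathcal A_t}(s_t)\le\varepsilon+\frac{2\omega}{1-\gamma}$$

*holds on all but at most*

$$\frac{8\,mNJ}{\varepsilon(1-\gamma)^2}$$

*timesteps. Here $m=O\!\left(\dfrac{N+\ln(J/\delta)}{\varepsilon^2(1-\gamma)^4}\right)$.*

### 4.6 Case I

Put $\mathcal K=2(\mathcal L_R+\mathcal L_T)$, so that $2H\omega\le\mathcal K\lambda H^2$. Substituting (3) into Theorem 4.6 proves the next two theorems. As in [4], $\tilde O$ hides logarithms of $N$, $J$ and $1/\delta$.

**Theorem 4.7.** *Let $M$ be a Case I meta-MDP satisfying Assumptions 4.1–4.3. Let $\lambda>0$, $0<\varepsilon<1/(1-\gamma)$ and $0<\delta<1$. Choose $\varepsilon_1$ as in Section 3.3. There is a threshold*

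$$m=\tilde O\!\left(\frac{\big(2\sqrt{n|S||A|}/\lambda+1\big)^{n|S||A|}}{\varepsilon^2(1-\gamma)^4}\right)$$

*for which R-FOS, run on $M$ with grid width $\lambda$, has the following guarantee. With probability at least $1-\delta$,*

$$V_M^*(s_t)-V_M^{\mathcal A_t}(s_t)\le\varepsilon+\frac{\mathcal K\lambda}{(1-\gamma)^2} \tag{9}$$

*holds on all but*

$$\tilde O\!\left(\frac{\big(2\sqrt{n|S||A|}/\lambda+1\big)^{2n|S||A|}\,\big(2\sqrt{|S||A|}/\lambda+1\big)^{|S||A|}}{\varepsilon^3(1-\gamma)^6}\right)$$

*timesteps.*

### 4.7 Case II

**Theorem 4.8.** *Under the same hypotheses for a Case II meta-MDP, there is a threshold*

$$m=\tilde O\!\left(\frac{(|S||A|)^{nh}}{\varepsilon^2(1-\gamma)^4}\right)$$

*for which, with probability at least $1-\delta$, inequality (9) holds on all but*

$$\tilde O\!\left(\frac{(|S||A|)^{2nh}\,\big(2\sqrt{|S||A|}/\lambda+1\big)^{|S||A|}}{\varepsilon^3(1-\gamma)^6}\right)$$

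*timesteps.*

## 5 Results and Discussion

**Strength of the result.** The final theorems of [4] have the error (9), with an unspecified $\mathcal K$ depending on the Lipschitz bound, plus the terms

$$\frac{\mathcal L_R\alpha}{1-\gamma}+\frac{\gamma K_p\alpha}{(1-\gamma)^2}.$$

Here $\alpha$ is the covering radius of the grid and $K_p$ is a constant. The last term is halved in Case II. Both terms are nonnegative, so Theorems 4.7 and 4.8 imply the statements in [4]. Those statements also allow $\varepsilon=0$ or $\delta=0$, where the bounds are infinite.

For a finite MDP with singleton cells, $\omega=0$. Theorem 4.6 then gives the tabular bound that [4] imports. It does so without the factor $\ln(1/\delta)\ln(1/(\varepsilon(1-\gamma)))$ that appears in [13].

**What has been removed.** The table shows what replaces each part of the earlier route, including the work inside its citations.

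| Earlier proof [2, 4, 13] | Here |
|---|---|
| Discretised MDP, discretisation theorem and density comparison | Inequality (4) |
| Separate reward and transition estimates, and simulation lemmas | Lemma 4.4 |
| Known-state MDPs, horizon truncation and escape probabilities | Lemma 4.5 |
| Counting escapes over blocks of time | Summing (8) |

## 6 Conclusion

The R-FOS guarantee rests on two facts. The learned table has small Bellman error on known boxes, and only $mNJ$ steps visit any other box. Inequality (8) connects these facts to the number of suboptimal steps, and it handles estimation and discretisation together. The exponential dependence on the inner game enters only through the cell counts (3).

## Appendix A: Proofs

### A.1 Background Facts

**Proof of Lemma 3.1.** For $x\in[0,1]$ and $|c|\le1$,

$$e^{cx}\le1+cx+c^2x^2\le1+(c+c^2)x.$$

Hence $\mathbb E_te^{cX_t}\le e^{(c+c^2)p_t}$. It follows that $Z_j=\exp\sum_{t<j}\big(cX_t-(c+c^2)p_t\big)$ is a nonnegative supermartingale with $Z_0=1$. Ville's inequality [15] states that any such process satisfies $\Pr(\sup_jZ_j\ge e^\ell)\le e^{-\ell}$. ∎

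**Proof of (1).** This is the usual estimate for value iteration [6]. Either kind of sweep, taken in a fixed order, is a $\gamma$-contraction of the known entries in the supremum norm. Also $\gamma^k\le e^{-k/H}\le\varepsilon_1/H$.

A synchronous sweep from $Q\equiv H$ moves the table by at most $1$. The error in (1) is the change that sweep $k+1$ would make, which is at most $\gamma^k\le\varepsilon_1/H$.

For in-place sweeps, the first moves the table by at most $H$, so the last moves it by at most $\gamma^{k-1}H$. Each entry was last computed from a table within that distance of the final one. The error in (1) is therefore at most $\gamma^kH\le\varepsilon_1$. ∎

### A.2 Step 2: The Bellman Error on Known Boxes

**Proof of Lemma 4.4.** Identify the functions $\hat S\to[0,H]$ that are constant on cells with the cube $[0,H]^N$. Fix a box $z$ and a vertex $v\in\{0,H\}^N$. Let $I_t$ indicate that step $t$ stores a sample in $z$. It is $\mathcal F_t$-measurable, so

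$$X_t=\frac{I_t}{H}\big(r_t+\gamma v(s_{t+1})\big)\in[0,1]\qquad\text{has}\qquad p_t=\frac{I_t}{H}Bv(s_t,a_t),\qquad\sum_tp_t\le m.$$

Apply Lemma 3.1 with $c=\pm\theta$ to every pair $(z,v)$. The total failure probability is at most $2\cdot2^NNJe^{-\ell}=\delta/2$. Outside this failure event,

$$\Big|\sum_{t<j}(X_t-p_t)\Big|\le\theta m+\frac\ell\theta\le2\theta m\qquad\text{for all }j.$$

Suppose $z$ is known at time $j$, and multiply by $H/m$. Then $\hat Bv(z)$ is within $2\theta H=\varepsilon/(8H)$ of an average of values of $Bv$ on $z$. By (4),

$$|\hat Bv(z)-Bv(s,a)|\le\omega+\frac{\varepsilon}{8H}\qquad\text{for all }(s,a)\in z.$$

The left side is convex in $v$, so the bound extends from the vertices to the whole cube. In particular, it holds for $v=V_j$. Adding (1) gives (6). ∎

### A.3 Step 3: The One-Step Inequality

**Proof of Lemma 4.5.** On known boxes, (6) gives $BV_t\le Q_t+\eta$. On unknown boxes, $BV_t\le H=Q_t$. Thus

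$$BV_t(s,a)\le V_t(s)+\eta\qquad\text{for all }(s,a).$$

Hold the function $V_t$ fixed. Along a trajectory $(s'_i,a'_i)_{i\ge0}$ of any policy $\pi$, we get

$$\mathbb E\,R(s'_i,a'_i)\le\eta+\mathbb E\big[V_t(s'_i)-\gamma V_t(s'_{i+1})\big].$$

Multiply by $\gamma^i$ and sum. The sum telescopes to $V_M^\pi\le V_t+H\eta$, so $V_M^*\le V_t+H\eta$. By the definition of $g_t$,

$$V_t(s_t)-W_t\le H\eta+Hg_t\qquad\text{for every }t\text{ and every outcome}. \tag{10}$$

These two bounds give (7).

If $u_t=1$, then (8) holds because $g_t\le1$ and $g_{t+1}\ge0$. If $u_t=0$, then $(s_t,a_t)$ is in a known box and $V_{t+1}=V_t$. The action is greedy, so (6) gives

$$V_t(s_t)=Q_t(s_t,a_t)\le\eta+R(s_t,a_t)+\gamma\,\mathbb E_tV_{t+1}(s_{t+1}).$$

We have used (6) only at time $t$, where it is determined by $\mathcal F_t$, so no expectation is conditioned on the event of Lemma 4.4. Now subtract (2) and apply (10) at time $t+1$:

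$$V_t(s_t)-W_t\le\eta+\gamma\big(H\eta+H\,\mathbb E_tg_{t+1}\big)=H\eta+\gamma H\,\mathbb E_tg_{t+1}.$$

Since $\mathbb E_tg_{t+1}\ge0$, this gives $g_t\le\gamma\,\mathbb E_tg_{t+1}$. ∎

### A.4 Step 4: Summing over Time

**Proof of Theorem 4.6.** Put

$$U=mNJ,\qquad \kappa=\frac{1}{2H},\qquad G_j=\sum_{t<j}g_t,\qquad P_j=\sum_{t<j}\mathbb E_tg_{t+1}.$$

Apply Lemma 3.1 to $X_t=g_{t+1}$ with $c=-\kappa$. With probability at least $1-e^{-\ell}\ge1-\delta/2$, for all $j$,

$$(1-\kappa)P_j\le\sum_{t<j}g_{t+1}+\frac\ell\kappa\le G_j+1+2H\ell\le G_j+U.$$

The last step uses $m\ge256H^2\ell$ and $\ell\ge1$.

With probability at least $1-\delta$, this event and the event of Lemma 4.4 both occur. Since $\sum_tu_t\le U$, summing (8) then gives

$$G_j\le\gamma P_j+U.$$

Because $1-\kappa-\gamma=\kappa$, the last two displays give $\kappa P_j\le2U$, that is, $P_j\le4HU$. Therefore, for every $j$,

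$$G_j\le4\gamma HU+U\le4HU.$$

So at most $8H^2U/\varepsilon$ timesteps have $g_t>\varepsilon/(2H)$. At every other timestep, (7) gives

$$V_M^*(s_t)-W_t\le2H\eta+\frac\varepsilon2=2H\omega+\varepsilon.$$

The order of $m$ follows from (5). ∎

## Appendix B: Remarks on the Setting

Nothing in this appendix is used in the proofs above.

### B.1 Episodes

Suppose meta-episodes can end. Let the missing mass of $T(\cdot\mid s,a)$ be the probability of ending, count returns up to the end, and restart in any state. On an ending step, replace $v(s_{t+1})$ by zero in $\hat B$ and in Appendix A.2, and replace $W_{t+1}$ by zero in (2).

In the proof of (8), the next gap $V_{t+1}(s_{t+1})-W_{t+1}$ is then replaced by zero on ending steps. This is still at most $H\eta+Hg_{t+1}$, so Theorem 4.6 holds with the same proof. A fixed horizon has this form whenever the meta-state determines the time within the episode.

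### B.2 The Measure Must Be Normalised

Fix a grid on $\hat A=[0,1]$. Choose a Lipschitz function $f:\hat A\to[0,1]$ that vanishes at the representatives and equals $1$ somewhere. Take states $1,\dots,2q$, with reward $1$ on the first half and $0$ on the second. From any state, action $a$ leads to a uniform state in the first half with probability $f(a)$, and to a uniform state in the second half otherwise.

For large $q$, this MDP has $\mathcal L_R=\mathcal L_T=1$ with respect to counting measure. Yet every grid policy loses $\gamma H$ at every state, however small $\lambda$ is. Without a normalisation, the Lipschitz constants alone therefore cannot determine $\mathcal K$.

### B.3 In-Place Sweeps Need $\varepsilon_1$ to Depend on $\gamma$

Fix $\varepsilon_1\le1$ and let $\gamma\to1$. Put $\beta=\gamma^kH$ and $\rho=\beta/4$, so that $\beta\le1$ and $\beta\to\varepsilon_1$.

Take a cycle of states $0,\dots,k-1$ with two actions. Both actions advance one state with reward $\rho$, except that the first action at state $0$ stays there with reward $0$. Call the actions at state $0$ *stay* and *go*. Break ties towards the first action, and sweep in lexicographic order.

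The last pair to become known is at state $k-1$, just as the agent returns to $0$. Before that update,

$$Q(0,\text{go})=\rho H+\gamma^{k-1}(1-\rho)H,\qquad V(0)\le Q(0,\text{go})+\beta\le H/2$$

for $\gamma$ close to $1$. The change travels back one state per sweep. It reaches $Q(0,\text{go})$ in sweep $k$, after $Q(0,\text{stay})$ has been updated. The final table therefore satisfies

$$Q(0,\text{go})<\rho H+\frac\beta2\le\rho H-\rho+(1-\rho)\beta\le Q(0,\text{stay}).$$

The agent stays at $0$ forever, with loss $\rho H\to\infty$. For this implementation, no choice of $\varepsilon_1\le1$ depending only on $\varepsilon$ works for all $\gamma$.
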